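# Distributed Video-on-Demand with Few Renegotiations: Upload Thresholds and Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the video-on-demand model of Viennot, Boufkhad, Mathieu, de Montgolfier and Perino, $n$ boxes store a catalog of videos and stream it to one another. Their schedulers may *renegotiate* connections, that is, cut a working connection to make room for another. We ask how much upload this freedom is worth. We consider identical reliable boxes with upload $u>1$ and storage $d$, a centralized scheduler and an adaptive adversary. Each video has a constant number $c$ of uncoded stripes, and a stripe is received from a box storing it or from an earlier viewer.

Suppose first that viewers join each video one at a time, and that $r$ renegotiations are allowed per event. There is then a sharp threshold at $u+r/c=2$. Above it, catalog size $\Omega(dn/\log 2d)$ is achievable. At or below it, the catalog has size at most $\frac{u-1}{1-r/c}\,n+O(1)$ for every fixed $d$, and the coefficient of $n$ is optimal as $d$ grows.

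Suppose next that audiences may grow by a fixed factor $\mu>1$ per start-up delay, and that viewers may leave early. Without renegotiation, every constant upload then gives catalog size $O(d)$, independently of $n$. For fixed $d$, the upload needed for $m\le n$ videos lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. With a sufficiently large constant upload, a linear catalog needs $\Theta(1)$ amortized renegotiations per event.

## 1 Introduction

### 1.1 Background

A box in a server-free video system has two jobs. It *seeds* the videos stored on its disk, and it *relays* the video it is playing to later viewers. Both use the same uplink. A box that is busy seeding when its relay capacity is needed must either refuse the newcomer or push its current clients elsewhere.

Viennot et al. [1] take the second option. Their maximum flow scheduler recomputes the connections after each event, and their distributed scheduler closes connections to give priority to relaying. In their simulations they freeze established connections, and they observe that a greedy adversary can then block the system.

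A renegotiation exposes a viewer to a playback interruption, so it is natural to treat it as a resource, like upload and storage. Is the blocking seen in [1] unavoidable? If so, at what rate can upload be exchanged for renegotiations? To our knowledge these questions have not been studied.

### 1.2 Related Work

Theorem 3 of [1] gives catalog size $\Omega(dn/\log_u d)$ for reliable boxes when $c\ge2$ and $u\ge\max\{1+1/c,\mu\}$. The same authors later established the threshold $u=1$ for linear catalog size in a related model [2]. Neither result limits renegotiations. Tan and Massoulié [3] study renegotiation, which they call repacking, under Poisson demand. Their simulations find that little of it is needed. Relaying along a chain of viewers goes back to Sheu, Hua and Tavanapong [4].

Serving requests without moving earlier ones is the subject of wide-sense nonblocking networks. Feldman, Friedman and Pippenger [5] showed that expanders permit it, and Aggarwal et al. [6] gave an efficient algorithm. Our seed manager (Lemma 2) adapts the reservations and alternating paths of Draganić and Nenadov [7], with separate conditions on small and large sets as in Haxell [8]. The additional feature here is that the adversary can reduce the capacity of a box by making it relay.

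Inside the audience of one video, scheduling is load balancing with nested sets of eligible servers. With fixed servers, this has constant competitive ratio [9]. Here every client is also a server and may leave. Our second lower bound accumulates load on a shrinking set of servers, an idea of Azar, Naor and Rom [10]. The difficulty is that no new client can be directed to that set, since new viewers may use all the earlier ones. Reallocation costs for jobs with time windows are studied in [11], and adversarial server deletions without eligibility constraints in [12].

### 1.3 Contribution

The table summarizes our results for the model of Section 2. The parameters $c,d,\mu$ are fixed and $n$ is large. The constants in $\Omega(dn/\log2d)$ and $O(d)$ do not depend on $d$.

| Growth | Renegotiations | Upload | Catalog size | Theorem |
|---|---|---|---|---|
| $\mu\ge1$ | $r$ per event | $u+r/c\le2$ | at most $\frac{u-1}{1-r/c}n+O(1)$ | 1 |
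| $\mu=1$ | $r$ per event | $u+r/c>2$ | $\Omega(dn/\log 2d)$ | 3 |
| $\mu>1$ | none | any constant | $O(d)$ | 2 |
| $\mu>1$ | none | $\lceil2\mu\rceil\lceil\log_2n\rceil+2$ | $\Omega(dn/\log 2d)$ | 4 |
| $\mu>1$ | $24c$ per event, amortized | $13\lceil\mu\rceil+7$ | $\Omega(dn/\log 2d)$ | 5 |

For $\mu=1$, one renegotiation per event in the whole system thus lowers the threshold by exactly one upload slot on every box. For $\mu>1$, no constant upload can replace renegotiation. We determine the upload that can replace it only up to a factor $\log\log m$.

Section 3 proves the necessary conditions. Section 4 gives the scheme for $\mu=1$, and Section 5 gives the schemes for $\mu>1$. A probabilistic estimate is deferred to Appendix A.

## 2 Model

| Symbol | Meaning |
|---|---|
| $n$ | number of boxes |
| $m$ | number of videos (catalog size) |
| $d$ | storage of a box, in videos |
| $c$ | number of stripes per video |
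| $u$ | upload of a box, in full streams |
| $U=uc$ | number of upload slots of a box |
| $\mu$ | bound on swarm growth |
| $r$ | renegotiations allowed per event |

**Video system.** We use the homogeneous, failure-free case of [1]. The numbers $c,d,U$ are positive integers with $U>c$. Each video consists of $c$ stripes of rate $1/c$. A static allocation puts at most $dc$ stripe copies on each box. The boxes storing a stripe are its *holders*. Every stripe has a holder, so $m\le dn$.

**Swarms.** Events occur one at a time. In an event, one box starts a video, stops, or *zaps* from one video to the beginning of another. We put no bound on the duration of a video, so a box leaves only through an event.

The boxes playing a video form its *swarm*. They are ordered by time of entry, and the oldest is the *head*. Time is divided into rounds, each lasting one start-up delay. The current members of a swarm that entered in the same round form a *cohort*. Let $P(C)$ be the number of boxes in the cohorts earlier than $C$. We formalize growth at most $\mu$ by requiring that, after every event,

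$$|C|\le(\mu-1)P(C)+1\qquad\text{for every cohort }C. \tag{1}$$

As in [1], the bound restricts departures as well as arrivals. Otherwise a large cohort could be left with nobody ahead of it. For $\mu=1$, cohorts are single boxes, and we say that arrivals are *paced*.

**Connections.** A playing box receives each stripe from one *parent*, using one of the parent's $U$ slots. The parent is either a holder of the stripe (a *seed connection*) or a member of an earlier cohort of the same swarm (a *cache connection*). These are the two kinds of source used by the maximum flow scheduler of [1]. We do not consider relaying by other boxes. A holder may read its own copy for free. Our schemes ignore this saving and charge it a slot.

When a box leaves a swarm, the connections it receives and the cache connections it sends end. Its former children must be reconnected, and this is free. Closing any other connection is a *renegotiation*.

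**Video scheme.** A scheme consists of an allocation and an online scheduler. It is *blocked* if, after handling an event, some playing box lacks a stripe. It *achieves* catalog size $m$ if it stores $m$ videos and no sequence of events satisfying (1) blocks it. The adversary is the strong adversary of [1], which sees the allocation and the connections. An *$r$-scheme* renegotiates only when handling events, and at most $r$ times per event.

## 3 Necessary Conditions for Catalog Scalability

### 3.1 Upload Capacity versus Renegotiations

Our first bound uses only paced arrivals, so it holds for every $\mu\ge1$.

**Theorem 1.** *Suppose that $u+r/c\le2$, and let $\beta=\frac{u-1}{1-r/c}\le1$. Every $r$-scheme achieving catalog size $m$ satisfies*
$$m\le\beta n+45d^2c^6.$$

The adversary builds a swarm out of the boxes that are busiest seeding. Each of them asks for more slots than it brings.

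**Proof.** Put $h=U-c$ and $g=h+r$. Then $1\le h\le g\le c$ and $\beta=h/(c-r)\ge1/c$. Suppose that $m>\beta n+45d^2c^6$.

Let $v,v'$ be the two videos with the fewest stripe copies, and let $E$ be the set of holders of their stripes. Then $|E|\le2dcn/m\le2dc^2$, so $U|E|\le4dc^3$.

Put $p=\lceil\beta n\rceil$ and $z=40dc^5+1$. Since $n\ge m/d>45dc^6$, we have $z\le p\le n$. Choose sets of boxes $Z\subseteq A$ with $|Z|=z$ and $|A|=p$.

The boxes outside $A$ start $v'$, one per round. The boxes of $A$ start pairwise distinct videos other than $v$ and $v'$. Each picks a video with no stripe stored on itself or on $Z$. This is possible because at most $1+p+dc(z+1)<m$ videos are forbidden at each choice. Call the connections delivering these $p$ videos *old*. They are all seed connections, and none is sent by $Z$.

Now repeat the following step, once per round. Choose a box of $A\setminus Z$ that

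- sends at least $g+1$ old connections, and
- is not in $E$, has not yet zapped, and receives no marked connection.

Mark $g+1$ of the old connections it sends, and let it zap to $v$.

We show that such a box exists after $t\le U|E|$ steps. There are then $c(p-t)$ old connections. The viewers of $v'$ need $c(n-p)$ stripes. At most $2U|E|$ of these are read locally or come through seed connections, and the others use slots outside $A$. Hence at most $h(n-p)+2U|E|$ old connections are sent from outside $A$. Since $(c-r)p\ge hn$, the number sent by $A\setminus Z$ is at least

$$c(p-t)-h(n-p)-2U|E|\ \ge\ gp-ct-2U|E|.$$

The second condition excludes at most $|E|+(g+2)t$ boxes. If no box could be chosen, the same number would be at most $g(p-z)+U(|E|+(g+2)t)$. This would give

$$gz\le3U|E|+ct+U(g+2)t\le4dc^3(3+c+6c^2)\le40dc^5,$$

contradicting the choice of $z$.

The adversary can therefore perform $t=U|E|+1$ steps. The receiver of a marked connection never zaps, so marked connections end only by renegotiation. At least $(g+1)t-rt=(h+1)t$ of them survive, and they are all sent by the swarm of $v$. That swarm has at most $(c-1)t$ other slots. It contains no box of $E$, so it needs $ct$ connections. Thus $ct\le U|E|+(c-1)t$, which contradicts the value of $t$. ∎

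Strictly below the threshold, an adversary that sees nothing can still defeat any catalog larger than $n$.

**Proposition 1.** *Fix $c,d,u,r$ with $u+r/c<2$, and let $m>n$. There is a random paced sequence of events, independent of the scheme, that blocks every $r$-scheme storing $m$ videos with probability $1-o(1)$ as $n\to\infty$. The scheme may be randomized.*

**Proof.** Choose distinct videos $v,v_1,\dots,v_n$ uniformly at random, and let box $i$ start $v_i$. Then let $t=\lfloor n^{1/3}\rfloor$ distinct uniformly random boxes zap to $v$, one per round.

The number of boxes holding a stripe of $v$ has expectation at most $dc$. So does the number of pairs consisting of a box $i$ and a stripe of $v_i$ that it stores. With probability $1-o(1)$ both numbers are at most $\log n$. Condition on such a choice of videos.

Call a connection *old* if it brings box $i$ a stripe of $v_i$ that box $i$ does not store. When a box zaps, mark all the old connections it sends.

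As long as the scheme is not blocked, the boxes that have not zapped send at least $cn-\log n-(c+U)t\ge(c-\frac14)n$ old connections. Each zap therefore marks at least $c-\frac14$ connections in conditional expectation, and never more than $U$. By Azuma's inequality, with probability $1-o(1)$ the scheme is blocked or at least $(c-\frac12)t$ connections are marked. The probability that the receiver of a marked connection zaps later is $O(t^2/n)=o(1)$.

Outside these exceptional events, serving the swarm of $v$ requires
$$ct\le U\log n+Ut-(c-\tfrac12)t+rt.$$
Since $U+r\le2c-1$, this gives $t\le2U\log n$, which is false for large $n$. ∎

### 3.2 Swarm Growth versus Renegotiations

Extra upload resolves the conflict between seeding and relaying. When $\mu>1$, a second obstruction appears inside a single swarm, and no constant upload removes it.

**Theorem 2.** *Let $\mu>1$ and $\lambda=\lceil1/(\mu-1)\rceil$. There is a number $K=(\lambda U)^{O(\lambda U)}$, depending only on $\lambda$ and $U$, with the following property. Against any scheme storing $m\ge Kd$ videos, the adversary can use at most $2n$ events on one video to block the scheme or force more than $n/K$ renegotiations.*

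*In particular, a $0$-scheme achieving catalog size $m$ has $m<Kd$. For fixed $c,d,\mu$, it needs $u=\Omega(\log m/\log\log m)$.*

The adversary builds many cohorts of equal size, and then thins out all but the last. The last cohort must now lean on the survivors of the earlier ones. The adversary keeps those connections alive and repeats the operation one cohort earlier. Each repetition raises the average load of the survivors.

**Proof.** Set
$$L=2\lambda U+1,\qquad q=2U(\lambda+4),\qquad T=\lambda q+L,$$
$$K_0=(1+\lambda+T)q^L,\qquad K=2L^2Uq\,K_0.$$
Since $n\ge m/d\ge K$, the integer $s=\lfloor n/K_0\rfloor$ satisfies $s\ge L^2Uq$ and $s\ge n/K$.

Some stripe $\sigma$ has at most $dn/m\le s$ holders. All events will concern its video, and "parent" will mean the parent for $\sigma$. Suppose that the scheme is never blocked and renegotiates at most $s$ connections.

Put $S_j=sq^{L-j}$. For $j=0,\dots,L$, the adversary reaches a *stage $j$* in which the swarm contains no holder of $\sigma$ and consists, from oldest to youngest, of three parts:

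- a *ramp* of $\lambda S_j$ boxes, whose cohorts satisfy (1);
- a *core* of $T-j$ cohorts, each of size $S_j$;
- a *tail* of at most $j$ cohorts, each of size at most $qS_j$.

In addition, every tail box has its parent in the core, and the number $X_j$ of tail boxes satisfies

$$X_j\ge jqS_j/2. \tag{2}$$

A swarm with these sizes satisfies (1). Indeed, a core cohort has size $1/\lambda$ times that of the ramp. A tail cohort has size at most $1/\lambda$ times that of the core, because $T-j\ge\lambda q$.

To reach stage $0$, bring in $\lambda S_0$ boxes as fast as (1) allows, and then $S_0$ boxes in each of $T$ further rounds. This uses at most $n-s$ boxes, so the holders of $\sigma$ can be avoided. All later events are stops, so there are at most $2n$ events in total.

Suppose that stage $j<L$ has been reached. Write $S'=S_{j+1}$, and let $G$ be the last core cohort. It has $qS'$ boxes and will join the tail.

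*Choosing the survivors.* In each of the other core cohorts, independently select $S'$ boxes uniformly at random. For a tail cohort $C$, let $Y_C$ be the number of its boxes whose parent is selected. At most $US_j$ tail boxes have their parent in $G$, so
$$\sum_C\mathbb E\,Y_C\ge X_j/q-US'.$$
Also $\mathbb E\,Y_C\le|C|/q\le qS'$. The selection indicators have nonpositive covariances, and a box has at most $U$ children. Hence $\operatorname{Var}Y_C\le U\,\mathbb E\,Y_C\le UqS'$, and
$$\mathbb E\max\{Y_C-qS',0\}\le\sqrt{UqS'}\le S'/L.$$
The adversary can therefore fix a selection with

$$\sum_C\min\{Y_C,qS'\}\ge X_j/q-(U+1)S'. \tag{3}$$

*Thinning.* The adversary keeps

- the oldest $\lambda S'$ boxes of the ramp,
- the selected boxes, which form the new core,
- all of $G$, and
- in each tail cohort $C$, exactly $\min\{Y_C,qS'\}$ boxes with a selected parent.

It stops all the other boxes, from youngest to oldest. The final sizes are those required at stage $j+1$, so they satisfy (1).

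Condition (1) also holds in between. A cohort that is already processed has its final size, and at least its final number of predecessors. Any other cohort has at most its former size, and all its former predecessors.

*The new load.* After the thinning, each box of $G$ has its parent among the holders, in the ramp or in the new core. The holders and the ramp have at most $U(\lambda+1)S'$ slots. So at least

$$qS'-U(\lambda+1)S' \tag{4}$$

boxes of $G$ have their parent in the new core.

Regard $G$ as part of the tail. As long as some tail box has its parent outside the core, stop that box. This preserves the required sizes, and hence (1). A box counted in (3) or (4) is stopped only if its connection has been renegotiated, so at most $s\le S'$ of them are lost. Therefore
$$X_{j+1}\ge X_j/q+\big(q-U(\lambda+2)-2\big)S'\ge X_j/q+qS'/2,$$
which proves (2) for $j+1$.

At stage $L$, the core has $\lambda qs$ boxes and thus $U\lambda qs$ slots. By (2) it has at least $Lqs/2>U\lambda qs$ children, a contradiction.

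Finally, $m<Kd$ gives $\log(m/d)=O(\lambda U\log(\lambda U))$, which yields the bound on $u$. ∎

## 4 Video Scheme for Paced Arrivals

We now show that the threshold and the coefficient $\beta$ of Theorem 1 are both exact when $\mu=1$.

### 4.1 Random Allocation

We use the permutation allocation of [1]. Given $\varepsilon\in(0,1]$, put
$$a=\lceil C_0\ln(2dc/\varepsilon)\rceil,\qquad k=\lceil4a/\varepsilon\rceil,\qquad s=\lfloor\varepsilon n/40\rfloor,$$
where $C_0$ is a large absolute constant. For $m\le dn/k$, make $k$ copies of every stripe. Place them in the $dcn$ storage positions by a uniformly random injection. Copies on the same box are counted separately.

**Lemma 1.** *For fixed $c,d,\varepsilon$, the following hold with probability $1-o(1)$.*

*(A1) If $S$ is a set of at most $s$ stripes, each having at least $a$ copies in a set $B$ of boxes, then $|B|\ge|S|$.*

*(A2) If $F$ is a set of at least $\varepsilon n/2$ boxes, then fewer than $s$ stripes have fewer than $a$ copies in $F$.*

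The proof is in Appendix A.

### 4.2 Seed Manager

The *seed manager* maintains at most one seed connection per stripe. Each box has an integer *quota* between $1$ and some bound $g$, which limits the number of seed connections it sends. A box is *full* if it has reached its quota, and *open* otherwise. The *slack* is the sum of the quotas minus the number of seed connections.

The manager supports four operations: connect a stripe, disconnect a stripe, raise a quota, and lower a quota.

**Lemma 2.** *Assume (A1), (A2) and $s\ge1$. Starting with no connections, the manager can perform any sequence of operations that keeps the slack at least $\varepsilon gn$, in polynomial time per operation. Lowering a quota by $e$ moves at most $e$ connections. The other operations move none.*

The exact count for lowering is what will match Theorem 1.

**Proof.** The slack condition ensures that at least $\varepsilon n$ boxes are open.

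The manager keeps a partial matching between stripes and their holders. We say that a matched stripe *owns* its box. Ownership is only bookkeeping, and changing it moves no connection. There are three invariants.

1. Every full box is owned by a stripe whose seed connection it sends.
2. Every stripe that owns nothing has at least $a$ copies on unowned boxes.
3. At least $\varepsilon n/2$ boxes are unowned.

They hold initially, when nothing is owned. Disconnecting a stripe and raising a quota preserve them with no change of ownership.

*Connecting an owner.* If an unconnected stripe owns a box, that box is open by Invariant 1. Connect the stripe there. The invariants still hold.

*Connecting a stripe $\sigma$ that owns nothing.* First, as long as some owner of an open box has at least $a$ copies on unowned boxes, let it give up its box. This preserves the invariants. Let $F$ be the resulting set of unowned boxes. By (A2), fewer than $s$ open boxes are still owned, so $|F|\ge\varepsilon n-s$.

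Set $S=\{\sigma\}$, and match $\sigma$ to a holder in $F$. Then repeat the following step while possible. Take a stripe outside $S$ that owns nothing and has fewer than $a$ copies on the unmatched boxes of $F$. Add it to $S$, and extend the matching of $S$ into $F$ along an augmenting path.

We check that this can always be done with $|S|\le s$. If $|S|\le s$ before a step, then at least $\varepsilon n-2s\ge\varepsilon n/2$ boxes of $F$ are unmatched. Augmentation never unmatches a box. So the new stripe, and all the stripes of $S\setminus\{\sigma\}$, have fewer than $a$ copies on these boxes. By (A2), we still have $|S|\le s$ after the addition. By Invariant 2, every stripe of $S$ has at least $a$ copies in $F$. Property (A1) now gives Hall's condition for matching $S$ into $F$, so the augmenting path exists.

When the loop ends, each stripe of $S$ becomes the owner of its matched box. The stopping rule gives Invariant 2, and the count above gives Invariant 3. Now connect $\sigma$ as an owner.

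*Lowering the quota of $b$ by $e$.* If $b$ is full, disconnect $e$ of its connections other than that of its owner. This is possible because the new quota is at least $1$. If $b$ is open, disconnect $e$ of its connections, or all of them if it has fewer. Then lower the quota.

A full box has kept its owner's connection, and an open box is still open. So the invariants hold with ownership unchanged. Reconnect the removed stripes one by one. The slack during these reconnections is at least its final value, so they succeed, and they move no other connection. ∎

### 4.3 Chain Scheduler

**Theorem 3.** *Let $\mu=1$, and fix $c,d,u,r$. For large $n$, the following catalog sizes are achieved by $r$-schemes that take polynomial time per event.*

*(a) If $u+r/c>2$, size $\Omega\big(dn/(c\log(2dc))\big)$, with an absolute implied constant.*

*(b) If $u+r/c\le2$, size $\lfloor(1-\gamma)\beta n\rfloor$ for any fixed $\gamma\in(0,1)$, provided that $d$ is large enough in terms of $c$ and $\gamma$.*

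*(c) If $r=0$ and $u\le2$, size $\lfloor(u-1)n\rfloor$, already for $d=1$.*

In (a) and (b), a random allocation works with high probability, simultaneously for all infinite sequences of events.

**Proof.** We may assume $r\le c$, since $u>1$ and so $r=c$ already falls under (a). Put $h=U-c$ and $g=h+r\le U$.

Each swarm is a chain. Its head obtains its $c$ stripes from the seed manager, and every other member obtains them from its predecessor. A box with a successor has quota $h$. Every other box has quota $g$. No box then uses more than $U$ slots.

A zap is handled as a departure followed by an arrival.

1. When a box leaves, its own quota becomes $g$. If it was the last of its chain, so does the quota of its predecessor, if any.
2. If the departing box was the head, disconnect its stripes and connect them for its successor, if any. Otherwise, its successor, if any, takes over the $c$ slots it was using.
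3. When a box enters an empty swarm, connect the $c$ stripes.
4. When a box enters a nonempty swarm, lower the quota of the last member from $g$ to $h$, and attach the newcomer to that member.

Only Step 4 renegotiates. By Lemma 2, it moves at most $r$ connections.

It remains to check the slack. With $t$ nonempty swarms, at least $t$ boxes have quota $g$, and there are $ct$ seed connections. The slack is therefore at least

$$hn-(c-r)t,\qquad\text{where }t\le\min\{m,n\}. \tag{5}$$

Within a departure or an arrival, we perform first the operations that increase the slack. Intermediate states then need no separate check.

In case (a), we have $g\ge c+1$, and (5) is at least $(g-c)n\ge gn/(c+1)$. Apply Lemmas 1 and 2 with $\varepsilon=1/(c+1)$ and $m=\lfloor dn/k\rfloor$. Here $k=O(c\log(2dc))$.

In case (b), (5) is at least $\gamma hn\ge(\gamma/c)gn$. Take $\varepsilon=\gamma/c$. For large $d$ we have $k\le d$, so the $m\le n$ videos fit.

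In case (c), store each stripe once, with at most $h\le c$ stripes per box. Dedicate one slot to each stored stripe, and use the other $c$ slots of each box for the chains. No manager is needed. ∎

By Theorem 1 and part (c), the largest catalog for paced arrivals without renegotiation is $(u-1)n+O(d^2c^6)$ throughout the range $1<u\le2$. For fixed $d$, storage beyond one video per box gains only a bounded number of videos. One more slot, at $u=2+1/c$, makes the catalog nearly proportional to $d$.

## 5 Video Schemes for Growing Swarms

Theorem 2 leaves two options for a linear catalog: an upload that grows with $n$, or a constant rate of renegotiation. We show that each is sufficient.

A *channel* is a group of $c$ slots that carries a whole video to one child. When we use the seed manager in this section, it serves only the heads of the swarms, and every box sets aside a fixed quota of $c+1$ slots for it. The slack is then at least $n$. By Lemmas 1 and 2 with $\varepsilon=1/(c+1)$, it supports $\Omega\big(dn/(c\log(2dc))\big)$ videos and never renegotiates.

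### 5.1 Rank Scheduler

**Theorem 4.** *Let $\mu\ge1$.*

*(a) For $1\le m\le n$, a $0$-scheme achieves catalog size $m$ with $d=1$ whenever $u\ge1+\lceil2\mu\rceil\lceil\log_2(2m)\rceil$.*

*(b) For fixed $c,d$ and large $n$, a $0$-scheme achieves catalog size $\Omega\big(dn/(c\log(2dc))\big)$ whenever $u\ge1+1/c+\lceil2\mu\rceil\lceil\log_2n\rceil$.*

**Proof.** The *rank* of a box is its position in its swarm, the head having rank $1$. It never increases while the box stays in the swarm. By (1), a box of rank $\rho$ has at least $(\rho-1)/\mu$ boxes in earlier cohorts.

For (a), put $\ell=\lfloor n/m\rfloor\ge n/(2m)$. Store each video entirely on its own $\ell$ boxes, each of which sets aside one channel for seeding. For (b), put $\ell=1$ and use the seed manager. In both cases, a box that needs a parent while its rank is at most $\ell$ is served by seeds. At most $\ell$ boxes of a swarm are served in this way at any time, so this succeeds.

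Every box also has $\lceil2\mu\rceil$ channels of each color $j=1,\dots,\lceil\log_2(n/\ell)\rceil$. A box that needs a parent while its rank is in $(2^{j-1}\ell,2^j\ell]$ takes a free channel of color $j$ in an earlier cohort.

These cohorts contain at least $2^{j-1}\ell/\mu$ boxes, and so at least $2^j\ell$ such channels. Every user of color $j$ in the swarm still has rank at most $2^j\ell$. There are thus fewer than $2^j\ell$ other users, and some channel is free. ∎

### 5.2 Cohort Scheduler

We now keep the upload constant. Besides its seed quota, each box has $\lceil\mu\rceil$ *start-up* channels, four *local* channels, and $w=12\lceil\mu\rceil+1$ *record* channels.

A cohort *settles* at the end of its round, and from then on it can only shrink. The *class* of a settled cohort $C$ is $\lfloor\log_2|C|\rfloor$. Its *sponsor* is the nearest earlier cohort of at least the same class, if there is one. A settled cohort that has no sponsor and does not contain the head is a *record*. The classes of the records strictly increase along the swarm.

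A box that needs a parent follows the first rule that applies.

1. The head, which is alone in its cohort by (1), uses the seed manager.
2. A member of an unsettled cohort takes any free start-up channel in an earlier cohort.
3. A member of a sponsored cohort takes any free local channel in the sponsor.
4. A member of a record takes a record channel from the youngest box, among the earlier cohorts, that has one free.

An *update of level $J$* takes place when a cohort $H$ settles with class $J$. It also takes place when a settled cohort $H$ leaves class $J$, by dropping to class $J-1$ or, for $J=0$, by becoming empty. The update disconnects

- the cohort $H$, unless it contains the head,
- any cohort of class $J$ that $H$ was sponsoring, and
- all the records of class at most $J$ in that swarm.

These boxes, and the children of the departed box if there is one, are then connected by the rules above. A departure that triggers no update causes only the reconnection of the children.

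### 5.3 Correctness

**Theorem 5.** *Fix $c,d$ and $\mu\ge1$, and let $u\ge13\lceil\mu\rceil+7$. For large $n$, the cohort scheduler achieves catalog size $\Omega\big(dn/(c\log(2dc))\big)$. During the first $N$ events it makes at most $24cN$ renegotiations, including those made at the ends of rounds.*

For fixed parameters and $\mu>1$, Theorem 2 shows that this rate is optimal up to a constant factor. The proof rests on two claims.

**Claim 1.** *Rules 1, 2 and 3 always succeed.*

**Proof.** Rule 1 succeeds by Lemma 2. For Rule 2, a swarm has at most one unsettled cohort $C$, and only $C$ uses the start-up channels of the swarm. If $C$ does not contain the head, then $P(C)\ge1$ and (1) gives $|C|\le\mu P(C)$.

For Rule 3, suppose that $H$ sponsors two cohorts. The earlier one has the smaller class, since otherwise it would be a nearer sponsor for the later one. So if $H$ has class $J$, the cohorts it sponsors have distinct classes, all at most $J$. Their total size is less than $2^{J+2}\le4|H|$.

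It remains to see that no other cohort keeps a local channel of $H$. When a cohort leaves class $J$, the statement "this cohort has class at least $j$" changes only for $j=J$. The only sponsors that can change are therefore its own, and that of a cohort of class $J$ which it was sponsoring. The update disconnects both cohorts. A cohort that settles is the last of its swarm, and affects no other cohort. ∎

The last paragraph also shows that an update of level $J$ leaves the set of records of class greater than $J$ unchanged.

**Claim 2.** *Rule 4 always succeeds.*

**Proof.** For a box $b$ and a record $R'$, let $\operatorname{gap}(b,R')$ be the number of boxes that are younger than $b$ and belong to cohorts earlier than $R'$. This number never increases.

We maintain the following invariant. Each channel that a record of class $j$ takes from a box $b$ has an *anchor*, which is a record $R'$ of some class $J\ge j$ such that

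$$\operatorname{gap}(b,R')\le\frac{12\cdot2^J-8\cdot2^j}{w}. \tag{6}$$

An update preserves the invariant. The record channels that survive it belong to classes above its level, and so do their anchors.

Now let a member of a record $R$ of class $j$ ask for a channel. Let $I$ be the longest run of consecutive boxes, ending just before $R$, whose record channels are all taken. The run may be empty. Let $B$ be the set of the other boxes in the cohorts earlier than $R$. We must show that $B$ is not empty.

Let $j^*$ be the maximum of $j$ and the classes of the records using channels in $I$. The records of class at most $j^*$ have fewer than $4\cdot2^{j^*}$ members, so
$$|I|<4\cdot2^{j^*}/w.$$

If $j^*=j$, put $R'=R$. Otherwise, take a channel of class $j^*$ on a box $b^*\in I$, and let $R'$ be its anchor. Since $R'$ then has a larger class than $R$, it comes after $R$. In both cases, let $J$ be the class of $R'$, and let $Q$ be the set of boxes outside $B$ in the cohorts earlier than $R'$. Then $P(R')=|B|+|Q|$.

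In the first case $Q=I$. In the second case, every box of $Q$ is in $I$ or is younger than $b^*$, so (6) gives $|Q|\le(12\cdot2^J-4\cdot2^{j^*})/w$, with $j^*\ge j+1$. In both cases,

$$|Q|\le\frac{12\cdot2^J-8\cdot2^j}{w}<\frac{2^J}{\mu}\le P(R'),$$

where the last inequality follows from (1) and $P(R')\ge1$.

Hence $B$ is not empty. Its youngest box $b$ has a free record channel, by the maximality of $I$, and Rule 4 chooses it. Finally $\operatorname{gap}(b,R')=|Q|$, so $R'$ is an anchor for the new channel. ∎

**Proof of Theorem 5.** The upload used is at most $1+1/c+\lceil\mu\rceil+4+w\le13\lceil\mu\rceil+7$. By the two claims, the scheduler is never blocked.

Renegotiations occur only in updates. An update of level $J$ disconnects at most two cohorts of size less than $2^{J+1}$, and records of total size less than $2^{J+2}$. It therefore moves fewer than $8\cdot2^J$ channels.

A cohort that settles with class $J_0$ causes one update of level $J_0$ at that time. Later it causes at most one update of each level $J_0,\dots,0$. Together these move fewer than $24\cdot2^{J_0}$ channels, of $c$ connections each. We charge them to the arrivals that formed the cohort, of which there are at least $2^{J_0}$. ∎

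## 6 Conclusion

In this model, renegotiation is needed to obtain large catalogs from a small upload. With paced arrivals it can be traded exactly for upload, and the catalog scales with storage precisely when $u+r/c>2$. With growing swarms and early departures, a linear catalog requires either a constant rate of renegotiation or a nearly logarithmic upload.

We have not closed the factor $\log\log m$ between Theorems 2 and 4. We also do not know whether Theorem 5 holds with a worst-case bound per event, or for every $u>\mu$. Distributed scheduling, and relaying by boxes outside the swarm, remain to be studied under a renegotiation budget.

## Appendix A

**Proof of Lemma 1.** There are at most $dcn$ stripes, and $k\le5a/\varepsilon$.

*Property (A1).* Any $j$ given copies all fall in $i$ given boxes with probability at most $(i/n)^j$, as one sees by placing them one at a time. If (A1) fails, then for some $1\le i\le s$ there are $i$ stripes that each have at least $a$ copies in a common set of $i$ boxes. For a given $i$, this has probability at most

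$$\binom{dcn}{i}\binom ni\left[\binom ka\Big(\frac in\Big)^a\right]^i\le\left[e^2dc\,\Big(\frac ni\Big)^2\Big(\frac{5ei}{\varepsilon n}\Big)^a\right]^i.$$

Put $x=40i/(\varepsilon n)\le1$. Since $e^2<8$, we have $5ei/(\varepsilon n)\le x/e$. The last bracket is therefore at most
$$1600\,e^2dc\,\varepsilon^{-2}e^{-a}x^{a-2},$$
which is at most $x/2$ when $C_0$ is large. Summing over $i$, the probability that (A1) fails is at most
$$\sum_{i\ge1}2^{-i}\,\frac{40i}{\varepsilon n}=\frac{80}{\varepsilon n}.$$

*Property (A2).* It suffices to consider sets $F$ of size $f=\lceil\varepsilon n/2\rceil$. For large $n$, we have $f\le21s$ and $s\ge\varepsilon n/41$.

Fix $F$ and a set of $s$ stripes. The number of their copies in $F$ is hypergeometric, with mean $ksf/n\ge2as$. Chernoff's bound remains valid for sampling without replacement [13], so such a variable is at most half its mean $M$ with probability at most $e^{-M/8}$. The probability that all $s$ stripes have fewer than $a$ copies in $F$ is thus at most $e^{-as/4}$.

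By a union bound, (A2) fails with probability at most

$$\binom nf\binom{dcn}{s}e^{-as/4}\le\left[\Big(\frac{2e}{\varepsilon}\Big)^{21}\frac{41e\,dc}{\varepsilon}\,e^{-a/4}\right]^s\le2^{-s},$$

again when $C_0$ is large. ∎
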